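# A direct proof of the reachability-based matroid-restricted arborescence packing theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Cs. Király and Szigeti [10] characterized the finite rooted digraphs that have a packing of arborescences which is reachability-based for a matroid on the root arcs and restricted by a matroid on the arcs entering each vertex. We give a short proof of their theorem in its full generality, using only the basic properties of matroid rank. The arborescences are grown arc by arc, and a single uncrossing shows that they can always be continued. No earlier packing theorem is needed, and neither is the matroid intersection theorem.

## 1 Introduction

The subject of this note is the packing of arborescences under two simultaneous matroid constraints. A **rooted digraph** is a finite loopless digraph $D=(V+s,A)$, possibly with parallel arcs, in which no arc enters the **root** $s$. The arcs leaving $s$ are the **root arcs**, and $S$ denotes their set. An **$s$-arborescence** is a subtree of $D$ that contains $s$ and is directed away from $s$. A **packing** is a family of pairwise arc-disjoint subgraphs.

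Edmonds [5] determined when $k$ spanning $s$-arborescences can be packed. Frank [6] and Bernáth and T. Király [2] added a matroid $\mathcal M_v$ on the arcs entering each $v\in V$. Let $\mathcal M_2$ be the direct sum of these matroids. A packing is **$\mathcal M_2$-restricted** if the set of all its arcs is independent in $\mathcal M_2$.

A second line of work puts a matroid $\mathcal M_1$ on $S$. Given a packing of $s$-arborescences and a vertex $v\in V$, take the first arc of the path from $s$ to $v$ in each arborescence containing $v$. Durand de Gevigney, Nguyen and Szigeti [3] studied **$\mathcal M_1$-based** packings, in which these arcs form a base of $\mathcal M_1$ for every $v$. Cs. Király [9] extended their result to **$\mathcal M_1$-reachability-based** packings. There, for every $v$, these arcs must form a base of the set of those root arcs from whose heads $v$ is reachable in $D$.

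Cs. Király and Szigeti [10] imposed the reachability-based and the restricted constraints together. Their proof deletes arcs and contracts them in $\mathcal M_2$ until $\mathcal M_2$ is free. This takes two uncrossing arguments, and the proof then ends by invoking the theorem of [9]. The simplest proof of that theorem known to us, by Hörsch and Szigeti [7], reduces it through an auxiliary digraph to the theorem of [3], which needs an uncrossing argument of its own. A different approach, by Cs. Király, Szigeti and Tanigawa [11], constructs a new class of matroids and applies the matroid intersection theorem of Edmonds [4].

We replace these reductions by one augmentation step, Lemma 5.1, which treats both matroids and reachability at once. The method is that of Lovász [12], whose adaptations to matroid constraints include [1] and [3]. Our closest model is the proof in [3], where a root is passed along an arc chosen with the help of a minimal tight set. The same step appears in the reachability setting in Joó [8]. Contracting arcs in $\mathcal M_2$ comes from [10], and separate root vertices for the root arcs are used in [7].

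What we add is the choice of the next arc. It is found by comparing the $\mathcal M_2$-ranks of two nested cuts, and this lets the contraction be made in the same step that enlarges an arborescence. Reachability is then handled simply by taking a tight set of smallest value.

## 2 Definitions

For $X\subseteq V$, we write $\partial(X)$ for the set of arcs entering $X$ and $\partial_s(X)$ for the set of root arcs among them. The set of vertices of $V$ from which some vertex of $X$ is reachable is $P(X)$; it includes $X$. We omit braces around single elements.

In a matroid with rank function $r$, the **span** of a set $Q$ is $\operatorname{Span}(Q)=\{x: r(Q+x)=r(Q)\}$. We say that $Q$ **spans** each subset of $\operatorname{Span}(Q)$. Recall that $r$ is monotone and **submodular**, that is, $r(Q)+r(Q')\ge r(Q\cap Q')+r(Q\cup Q')$. Recall also that if $Q$ spans $Q'$, then $\operatorname{Span}(Q')\subseteq\operatorname{Span}(Q)$ and $r(Q')\le r(Q)$.

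The rank function and the span of $\mathcal M_i$ are denoted by $r_i$ and $\operatorname{Span}_i$. Since $\mathcal M_2$ is a direct sum, we have $r_2(Q)=\sum_{v\in V}r_2(Q\cap\partial(v))$. Consequently, for an arc $a$ with head $w$,

$$a\in\operatorname{Span}_2(Q)\iff a\in\operatorname{Span}_2(Q\cap\partial(w)).\tag{1}$$

## 3 Results

For comparison, we first recall the theorem on which the original proof rests. We shall not use it.

**Theorem 3.1** ([9]). *For a matroid $\mathcal M_1$ on the root arcs of a rooted digraph $D=(V+s,A)$, an $\mathcal M_1$-reachability-based packing of $s$-arborescences exists if and only if*

$$r_1(\partial_s(X))+|\partial(X)-S|\ge r_1(\partial_s(P(X)))\quad\text{for all }X\subseteq V.$$

The result to be proved is Theorem 3.6 of [10].

**Theorem 3.2** ([10]). *Consider a rooted digraph $D=(V+s,A)$, a matroid $\mathcal M_1$ on its root arcs, and a matroid $\mathcal M_v$ on $\partial(v)$ for each $v\in V$. Put $\mathcal M_2=\bigoplus_{v\in V}\mathcal M_v$. Then $D$ has a packing of $s$-arborescences that is both $\mathcal M_1$-reachability-based and $\mathcal M_2$-restricted if and only if*

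$$r_1(F)+r_2(\partial(X)-F)\ge r_1(\partial_s(P(X)))\quad\text{for all }X\subseteq V\text{ and }F\subseteq\partial_s(X).\tag{2}$$

Theorem 3.1 is the case in which $\mathcal M_2$ is free. The case $|V|=1$ gives the matroid intersection theorem, after truncating $\mathcal M_1$.

## 4 Preliminaries

We first split the root, so that the pair $(X,F)$ in (2) becomes a single vertex set. Let $D^*$ arise from $D$ by replacing $s$ with one vertex $s_e$ for each $e\in S$, and making $s_e$ the tail of $e$. The arc set is still $A$, and we denote the new vertex set by $V^*$. For $Z\subseteq V^*$, let $\delta(Z)$ be the set of arcs of $D^*$ entering $Z$.

For $v\in V^*$, let $P^*(v)$ be the set of vertices from which $v$ is reachable in $D^*$, and put

$$R_v=\{e\in S: s_e\in P^*(v)\},\qquad p(v)=r_1(R_v).$$

Thus $R_v=\partial_s(P(v))$ for $v\in V$, and $R_{s_e}=\{e\}$.

Consider a packing $\mathcal T=(T_e)_{e\in S}$ in $D^*$, where $T_e$ is an $s_e$-arborescence, possibly without arcs. Write

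$$U=\bigcup_{e\in S}A(T_e),\qquad B_v=\{e\in S: v\in V(T_e)\},\qquad B(Z)=\bigcup_{v\in Z}B_v .$$

Clearly $B_v\subseteq R_v$ and $B_{s_e}=\{e\}$. We call $\mathcal T$ a **partial packing** if $U$ is independent in $\mathcal M_2$ and $B_v$ is independent in $\mathcal M_1$ for every $v\in V$. A partial packing is **complete** if $B_v$ spans $R_v$ for every $v$.

The packing asked for in Theorem 3.2 exists if and only if a complete partial packing does. In one direction, rename every $s_e$ as $s$. In the other, cut each $s$-arborescence at $s$ into its branches, one for each of its root arcs, and let $T_e$ be the single vertex $s_e$ when $e$ is unused. In both cases $U$ is the arc set of the packing in $D$, and $B_v$ is the set of first arcs of its paths to $v\in V$.

With a partial packing we associate the function

$$b(Z)=r_1(B(Z))+r_2(\delta(Z)\cup U)-|U|\qquad(Z\subseteq V^*).$$

The partial packing is **feasible** if

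$$b(Z)\ge p(v)\quad\text{whenever }v\in Z\subseteq V^*.\tag{3}$$

No arc enters $P^*(v)$, and $U$ is independent, so every partial packing satisfies

$$B(P^*(v))=R_v\quad\text{and}\quad b(P^*(v))=p(v).\tag{4}$$

The **trivial** partial packing is the one with $U=\emptyset$. Its function $b_0$ is given by

$$b_0(Z)=r_1(F)+r_2(\partial(X)-F)\quad\text{for }Z=X\cup\{s_e:e\in F\},\ X\subseteq V,\ F\subseteq S.\tag{5}$$

We need two simple facts about $b$. The first is a standard computation (compare [2, 10]).

**Lemma 4.1.** *For every partial packing, $b$ is submodular.*

*Proof.* Let $X,Z\subseteq V^*$. We have $B(X\cup Z)=B(X)\cup B(Z)$ and $B(X\cap Z)\subseteq B(X)\cap B(Z)$, so the first term of $b$ is submodular.

The second term is the sum over $v\in V$ of $r_2(Q_v(Z))$, where $Q_v(Z)=(\delta(Z)\cup U)\cap\partial(v)$. If $v\in X\cap Z$, then $Q_v(X\cap Z)=Q_v(X)\cup Q_v(Z)$ and $Q_v(X\cup Z)=Q_v(X)\cap Q_v(Z)$. Otherwise, say $v\notin Z$; then $Q_v(X\cap Z)=Q_v(Z)$ and $Q_v(X\cup Z)\subseteq Q_v(X)$. In either case the summand satisfies the submodular inequality. $\square$

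**Lemma 4.2.** *Let $\mathcal T$ and $\mathcal T'$ be partial packings with functions $b$ and $b'$, where $\mathcal T'$ arises from $\mathcal T$ by adding an arc $a=uw$ to $T_c$. Then $b(Z)-1\le b'(Z)\le b(Z)$ for all $Z\subseteq V^*$. If $b'(Z)<b(Z)$, then, with $B$ and $U$ referring to $\mathcal T$,*

$$w\in Z,\qquad c\in\operatorname{Span}_1(B(Z)),\qquad a\in\operatorname{Span}_2(\delta(Z)\cup U).$$

*Proof.* The step adds $a$ to $U$ and $c$ to $B_w$. So $|U|$ grows by one, and each of the two rank terms grows by at most one. If the first rank term grows, then $w\in Z$ and $c\notin B(Z)$. As $c\in B_u$, this gives $a\in\delta(Z)$, so the second rank term does not grow. This proves the inequalities.

If $b'(Z)<b(Z)$, then neither rank term grows. Hence $a\in\operatorname{Span}_2(\delta(Z)\cup U)$. Since $U+a$ is independent, (1) shows that $\delta(Z)$ contains an arc with head $w$, so $w\in Z$. The first term therefore changes from $r_1(B(Z))$ to $r_1(B(Z)+c)$, and so $c\in\operatorname{Span}_1(B(Z))$. $\square$

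## 5 The proof

**Necessity:** Take a complete partial packing, with function $b$. It can be built from the trivial one by adding arcs one at a time, and every intermediate family is a partial packing. Let $X\subseteq V$, $F\subseteq\partial_s(X)$ and $Z=X\cup\{s_e:e\in F\}$. By completeness, $B(Z)$ spans $\bigcup_{v\in X}R_v=\partial_s(P(X))$. Using (5), Lemma 4.2 and the independence of $U$, we obtain

$$r_1(F)+r_2(\partial(X)-F)=b_0(Z)\ge b(Z)\ge r_1(B(Z))\ge r_1(\partial_s(P(X))).$$

**Sufficiency:** Assume (2). Then the trivial partial packing is feasible. Indeed, let $v\in Z$, with $Z$ written as in (5). If $v=s_e$, then $b_0(Z)\ge r_1(F)\ge p(v)$. If $v\in X$, put $F'=F\cap\partial_s(X)$. Then

$$b_0(Z)\ge r_1(F')+r_2(\partial(X)-F')\ge r_1(\partial_s(P(X)))\ge p(v).\tag{6}$$

As $A$ is finite, it remains to prove the following lemma.

**Lemma 5.1.** *If a feasible partial packing $\mathcal T$ is not complete, then one arc can be added to it so that the result is again a feasible partial packing.*

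*Proof.* Call a pair $(v,X)$ with $v\in X\subseteq V^*$ **open** if $b(X)=p(v)$ and $B_v$ does not span $B(X)$. By (4), the pair $(v,P^*(v))$ is open whenever $B_v$ does not span $R_v$, so open pairs exist. Choose an open pair $(v,X)$ with $b(X)$ minimum and, subject to this, with $|X|$ minimum.

*Choice of the arc.* Let

$$Y=\{y\in X: B_y\subseteq\operatorname{Span}_1(B_v)\}.$$

Then $r_1(B(Y))\le r_1(B_v)<r_1(B(X))$. On the other hand, $v\in Y$ gives $b(Y)\ge p(v)=b(X)$. Hence $r_2(\delta(Y)\cup U)>r_2(\delta(X)\cup U)$, and there is an arc $a=uw\in\delta(Y)$ with

$$a\notin\operatorname{Span}_2(\delta(X)\cup U).\tag{7}$$

In particular $a$ does not enter $X$, so $u\in X-Y$. Thus we can pick $c\in B_u-\operatorname{Span}_1(B_v)$. Since $w\in Y$,

$$c\notin\operatorname{Span}_1(B_w).\tag{8}$$

By (7) and (8), adding $a$ to $T_c$ yields a partial packing $\mathcal T'$. Let $b'$ be its function.

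We record two consequences of this choice. First, $c\in B_u\subseteq R_u\subseteq R_w$, so by (8) the pair $(w,P^*(w))$ is open. By (4) and the minimality of $b(X)$,

$$b(X)\le p(w).\tag{9}$$

Second, if $Z\supseteq X$, then every arc of $\delta(Z)$ with head $w$ lies in $\delta(X)$. By (1) and (7), we get $a\notin\operatorname{Span}_2(\delta(Z)\cup U)$. So Lemma 4.2 gives

$$b'(Z)=b(Z)\quad\text{for all }Z\supseteq X.\tag{10}$$

*Feasibility of $\mathcal T'$.* Suppose that $b'(Z)<p(z)$ for some $z\in Z\subseteq V^*$. Then $b'(Z)<b(Z)$, so by Lemma 4.2 the set $W=X\cap Z$ contains $w$. By (10) and (3),

$$b'(X\cup Z)=b(X\cup Z)\ge p(z)>b'(Z).$$

The submodularity of $b'$ now yields $b'(W)<b'(X)$; in particular $W\ne X$. Combining this with (10), (9) and (3), we get

$$b'(W)<b(X)\le p(w)\le b(W).$$

By Lemma 4.2, the two ends of this chain differ by at most one, so $b(W)=p(w)=b(X)$. The same lemma gives $c\in\operatorname{Span}_1(B(W))$. In view of (8), $B_w$ does not span $B(W)$. Therefore $(w,W)$ is an open pair with $b(W)=b(X)$ and $|W|<|X|$, contrary to the choice of $(v,X)$. $\square$

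This completes the proof of Theorem 3.2. $\square$

## 6 Algorithmic aspects

The proof also gives a polynomial algorithm when the matroids are given by rank oracles; the existence of such an algorithm was first shown in [10]. A submodular function given by an oracle can be minimized in polynomial time [13]. By Lemma 4.1, we can therefore test (3) by minimizing $Z\mapsto b(Z+v)$ once for each $v\in V^*$.

If the trivial partial packing is not feasible, then the test returns $v\in Z$ with $b_0(Z)<p(v)$. As seen in Section 5, $v$ must lie in $V$, and the middle inequality of (6) must fail. So $(X,F')$ violates (2).

Otherwise, we repeatedly try the at most $|A||S|$ ways of adding an arc to an arborescence, and keep one that gives a feasible partial packing. By Lemma 5.1, we reach a complete partial packing after at most $|A|$ rounds.

## 7 Concluding remarks

The argument also shows that *a partial packing can be extended to a complete one if and only if it is feasible*. The "if" part follows by repeating Lemma 5.1. Conversely, suppose that a partial packing with function $b$ has a complete extension with function $\bar b$ and sets $\bar B_v$. Then Lemma 4.2 gives $b(Z)\ge\bar b(Z)\ge r_1(\bar B_v)=p(v)$ for all $v\in Z\subseteq V^*$.
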